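# A Short Convergence Proof for Associative Reinforcement Learning of Real-valued Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic real-valued (SRV) unit learns to associate real actions with input vectors from noisy evaluations alone. Gullapalli's convergence theorem [5] states that, with a prescribed exploration schedule, its parameters converge to their optimal values with probability 1. We give a short proof of the full theorem that quotes no result from martingale theory or stochastic approximation. One integration by parts gives an inequality for a single step, and the theorem follows by summing this inequality twice. The argument avoids an incorrect lemma in the original proof. It also covers evaluation functions with corners, and linearly dependent inputs whose optimal actions can be realized by the unit.

## 1. Introduction

In the associative reinforcement learning tasks of Barto and Anandan [1], a learner must discover the best action for each input by trial and error. Gullapalli [5] studied the case of real-valued actions and stated a strong convergence theorem for a simplified SRV unit. His argument follows Gladyshev [4]. It estimates two moments by Taylor expansion, constructs a supermartingale, applies the martingale convergence theorem, and identifies the limit along a subsequence.

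This paper proves the same theorem with two changes. First, we apply the hypothesis on the slope of the evaluation at the action actually taken, rather than at the mean action. No Taylor expansion is then needed. Second, we never show separately that the error has a limit. It is enough that the error is small in the mean at arbitrarily late times, because a telescoping sum shows that it is unlikely to become large afterwards.

We know of no later proof written for this particular theorem, but one can be assembled from general results. The usual route bounds the bias and variance of the update and applies the theorem of Robbins and Siegmund [12]. Karandikar and Vidyasagar [7] develop this route for biased noise, and Tatarenko and Kamgarpour [14] use the same theorem for Gaussian actions. Another general tool is Dvoretzky's theorem [3], which has a short proof by Derman and Sacks [2], recently extended by Jiang and Xiao [6].

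Closest to our argument is the work of Neri, Pischke, and Powell [10, Theorems 2.8 and 3.4]. They pass from smallness in the mean along a subsequence to almost sure convergence by applying Ville's inequality to a concave function of an auxiliary supermartingale. We follow the same plan, but replace that construction with one pathwise inequality.

The individual devices also have precedents. Stopping at a first exit is the idea behind Kolmogorov's inequality. In stochastic approximation, Dvoretzky [3] passed from mean-square to almost sure convergence, and Kushner [8] bounded maximal excursions. The integration by parts is Stein's identity [13], which also underlies Gaussian smoothing [11]. Measuring descent at a perturbed point is familiar from the analysis of asynchronous optimization by Mania et al. [9]. Our contribution is a combination of these devices that needs no general convergence theorem.

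Sections 2 and 3 describe the task, the algorithm, and the theorem. Section 4 compares the proof with the alternatives. The complete proof is in the Appendix.

## 2. Associative reinforcement learning

At each step the environment presents an input $\mathbf{x}$ from a set $X\subset\mathbb{R}^p$, and the learner answers with an action $z\in\mathbb{R}$. The environment then returns a random evaluation with distribution $H(\cdot\mid z,\mathbf{x})$. Evaluations need not be bounded. Their mean and its slope are denoted by

$$
M(z,\mathbf{x})=\int r\,dH(r\mid z,\mathbf{x}),\qquad R(z,\mathbf{x})=\frac{\partial M(z,\mathbf{x})}{\partial z}. \tag{1}
$$

The learner's goal is to answer each $\mathbf{x}$ with the action that maximizes $M(\cdot,\mathbf{x})$.

## 3. The SRV algorithm

At step $n$ the unit holds a parameter vector $\boldsymbol\theta_n$, receives an input $\mathbf{x}_n$, and forms

$$
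\mu_n=\boldsymbol\theta_n^{\mathsf T}\mathbf{x}_n,\qquad z_n=\mu_n+\sigma_nw_n, \tag{2}
$$

where $w_n$ is standard Gaussian. It moves the mean $\mu_n$ towards the action $z_n$ if the evaluation $r_n$ of that action exceeds a baseline, and away from it if the evaluation falls below the baseline.

### Simplifications and assumptions

The theorem of [5] concerns the following version of the unit.

**S1** The baseline is a second evaluation $r_n'$, taken at the mean action $\mu_n$.

**S2** The standard deviations $\sigma_n$ form a deterministic sequence.

With $y_n=(r_n-r_n')w_n$, the update is

$$
\boldsymbol\theta_{n+1}=\boldsymbol\theta_n+\sigma_n(r_n-r_n')(z_n-\mu_n)\mathbf{x}_n=\boldsymbol\theta_n+\sigma_n^2y_n\mathbf{x}_n. \tag{3}
$$

As in [5], each step uses fresh samples. To state this precisely, let $\mathcal F_n$ be the history before step $n$, including $\boldsymbol\theta_1$. The input $\mathbf{x}_n$ is independent of $\mathcal F_n$, and $w_n$ is independent of $(\mathcal F_n,\mathbf{x}_n)$. Given $(\mathcal F_n,\mathbf{x}_n,w_n)$, the evaluations $r_n$ and $r_n'$ have distributions $H(\cdot\mid z_n,\mathbf{x}_n)$ and $H(\cdot\mid\mu_n,\mathbf{x}_n)$.

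The assumptions are those of [5].

**A1** $\sigma_n\ge0$, $\ \sum_n\sigma_n^3=\infty$, and $\sum_n\sigma_n^4<\infty$.

**A2** The set $X=\{\mathbf{x}^{(1)},\dots,\mathbf{x}^{(k)}\}$ is linearly independent, and $\Pr\{\mathbf{x}_n=\mathbf{x}^{(i)}\}=\xi^{(i)}>0$.

**A3** Each $M(\cdot,\mathbf{x}^{(i)})$ has a unique maximizer $\beta^{(i)}$ and bounded first and second derivatives. We write $L$ for a bound on $|R|$.

**A4** For each $i$ and each $\epsilon\in(0,1)$,

$$
\sup_{\epsilon\le|z-\beta^{(i)}|\le1/\epsilon}(z-\beta^{(i)})R(z,\mathbf{x}^{(i)})<0. \tag{4}
$$

**A5** There is an $h>0$ such that, for all $i$ and $z$,

$$
\int\big(r-M(z,\mathbf{x}^{(i)})\big)^2dH(r\mid z,\mathbf{x}^{(i)})\le h\big(1+(z-\beta^{(i)})^2\big). \tag{5}
$$

Let $A$ be the matrix with columns $\mathbf{x}^{(i)}$, and let $\mathrm{Ra}(A)$ be its range.

**Theorem 1** (Gullapalli [5]). *Assume A1–A5, and let $\boldsymbol\theta_1$ be any finite random vector. Exactly one $\boldsymbol\theta^*\in\boldsymbol\theta_1+\mathrm{Ra}(A)$ satisfies*

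$$
\boldsymbol\theta^{*\mathsf T}\mathbf{x}^{(i)}=\beta^{(i)},\qquad 1\le i\le k, \tag{6}
$$

*and the iterates (3) converge to $\boldsymbol\theta^*$ with probability 1.*

Thus the mean action for every input tends to the optimal action. No moment condition is imposed on $\boldsymbol\theta_1$.

## 4. Discussion

1. *Comparison with other proofs.* Each of the proofs mentioned above begins with an estimate for a single step. Ours is Lemma 1, whose proof takes the place of both Taylor calculations in [5]. The table lists what each route needs afterwards. Where a route quotes a general theorem, we include the proof of that theorem in the comparison.

   | Route | Work after the one-step estimate |
   |---|---|
   | Gladyshev, Gullapalli [4, 5] | Auxiliary supermartingale, martingale convergence theorem, almost surely convergent subsequence, identification of the limit |
   | Robbins–Siegmund [12, 7] | Rescaled and stopped supermartingale, martingale convergence theorem, identification of the limit |
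   | Derman–Sacks [2, 6] | Comparison sequences, a lemma on deterministic recursions, almost sure convergence of a martingale series |
   | Neri–Pischke–Powell [10] | Recursion for means, a modulus linking descent to error, auxiliary supermartingale, concave transform, Ville's inequality |
   | This paper | Recursion for means, and the pointwise inequalities (13) and (15) |

   The modulus is a hypothesis in [10], so applying that work to the SRV unit would still require an argument such as (13).

2. *A correction.* Lemma 2 of [5] asserts that the conditional mean of $y_n$ is $\sigma_nR(\mu_n,\mathbf{x}_n)$. Its proof discards a Taylor remainder that need not have mean zero. The correct identity is (11) below. For example, take the noiseless evaluation $M(z)=e^{-z^2/2}$, which satisfies A3–A5, and let $\mu_n=\sigma_n=1$. The true mean is $-2^{-3/2}e^{-1/4}$, whereas the asserted one is $-e^{-1/2}$. The theorem itself is unaffected, as the Appendix shows.

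3. *Evaluations with corners.* The proof never uses a second derivative. It applies unchanged whenever each $M(\cdot,\mathbf{x}^{(i)})$ is an indefinite integral of a bounded measurable function $R$ satisfying A4. This matters for the simulations in [5]. There the mean evaluation is $1-|f(\beta^{(i)})-f(z)|$, with $f$ the logistic function, and it is not differentiable at its maximum. Our proof covers it with $R=\operatorname{sign}(\beta^{(i)}-z)f'(z)$.

4. *Dependent inputs.* Linear independence is used only to solve (6). Suppose instead that $X$ is finite and (6) has some solution $\bar{\boldsymbol\theta}$. The proof then applies with $\boldsymbol\theta^*=\boldsymbol\theta_1+P(\bar{\boldsymbol\theta}-\boldsymbol\theta_1)$, where $P$ is the orthogonal projection onto $\mathrm{Ra}(A)$. This is the situation of Task 2 in [5], for which that paper gave experimental evidence.

## 5. Conclusion

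The convergence theorem for the simplified SRV unit follows from a single one-step inequality. Summed over all time, the inequality makes the mean error small along a subsequence. Summed up to a first exit, it keeps the error small from then on. As in [5], the result concerns a prescribed sequence $\sigma_n$, and we make no claim about the original unit, which adapts $\sigma_n$ as it learns.

## Appendix

### Convergence Proof

We need one observation and one lemma.

**Observation.** A vector in $\mathrm{Ra}(A)$ that is orthogonal to every input is zero, so $A^{\mathsf T}$ is injective on $\mathrm{Ra}(A)$. This space has dimension $k$ by A2, so $A^{\mathsf T}$ maps it bijectively onto $\mathbb{R}^k$. Hence $\boldsymbol\theta^*$ exists, is unique, and is an affine function of $\boldsymbol\theta_1$.

Injectivity also makes $\sum_i\xi^{(i)}|\mathbf{v}^{\mathsf T}\mathbf{x}^{(i)}|$ a norm on $\mathrm{Ra}(A)$. By (3), the error $\mathbf{e}_n=\boldsymbol\theta_n-\boldsymbol\theta^*$ always lies in this finite-dimensional space. There is therefore a constant $\kappa>0$ such that

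$$
\kappa\|\mathbf{e}_n\|\le\sum_i\xi^{(i)}|\mathbf{e}_n^{\mathsf T}\mathbf{x}^{(i)}|=E\big\{|\mathbf{e}_n^{\mathsf T}\mathbf{x}_n|\,\big|\,\mathcal F_n\big\}. \tag{7}
$$

Let $\beta_n=\boldsymbol\theta^{*\mathsf T}\mathbf{x}_n$ be the optimal action at step $n$, and put

$$
d_n=\mu_n-\beta_n=\mathbf{e}_n^{\mathsf T}\mathbf{x}_n,\qquad t_n=z_n-\beta_n=d_n+\sigma_nw_n,\qquad g_n=-t_nR(z_n,\mathbf{x}_n).
$$

By A4, $g_n\ge0$.

**Lemma 1.** *There is a constant $K$ such that, for all $n$,*

$$
E\big\{\|\mathbf{e}_{n+1}\|^2+2\sigma_n^3g_n\,\big|\,\mathcal F_n\big\}\le\|\mathbf{e}_n\|^2+K\sigma_n^4\big(1+\|\mathbf{e}_n\|^2\big). \tag{8}
$$

*Proof:* In this proof, expectations are conditional on $(\mathcal F_n,\mathbf{x}_n)$, and we omit the index $n$ and the argument $\mathbf{x}_n$. By (3),

$$
\|\mathbf{e}_{n+1}\|^2=\|\mathbf{e}\|^2+2\sigma^2d\,y+\sigma^4y^2\|\mathbf{x}\|^2. \tag{9}
$$

For any action $a$ we have $|M(a)|\le|M(\beta)|+L|a-\beta|$. By A5, an evaluation at $a$ therefore has second moment at most $c(1+(a-\beta)^2)$, with one constant $c$ for all $k$ inputs. Since $y^2\le2(r^2+r'^2)w^2$,

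$$
E\{y^2\}\le2c\,E\{(2+t^2+d^2)w^2\}=2c\,(2+2d^2+3\sigma^2). \tag{10}
$$

The baseline contributes $M(\mu)E\{w\}=0$ to the mean of $y$. The Gaussian density satisfies $\varphi'(w)=-w\varphi(w)$, and $M$ grows at most linearly, so integration by parts gives

$$
E\{y\}=E\{wM(\mu+\sigma w)\}=\sigma E\{R(z)\}. \tag{11}
$$

Multiplying by $d=t-\sigma w$, which is fixed under the conditioning, we get

$$
d\,E\{y\}=\sigma E\{(t-\sigma w)R(z)\}\le-\sigma E\{g\}+L\sigma^2. \tag{12}
$$

Take expectations in (9) and insert (10) and (12). The inputs and the $\sigma_n$ are bounded, and $|d|\le\|\mathbf{e}\|\|\mathbf{x}\|$, so averaging over $\mathbf{x}_n$ gives (8). □

**Proof of Theorem 1:** The events $\{\|\mathbf{e}_1\|\le j\}$, $j=1,2,\dots$, belong to $\mathcal F_1$, and their union has probability 1. Conditioning on one of them leaves the sampling rules unchanged, so we may assume that $\mathbf{e}_1$ is bounded.

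*First summation.* Let

$$
u_n=1+E\|\mathbf{e}_n\|^2+2\sum_{j<n}\sigma_j^3Eg_j.
$$

Lemma 1 gives $u_{n+1}\le(1+K\sigma_n^4)u_n$, so $u_n\le u_1\exp(K\sum_j\sigma_j^4)<\infty$. It follows that $E\|\mathbf{e}_n\|^2$ is bounded, and hence so is $Et_n^2=Ed_n^2+\sigma_n^2$, say by $B$. It also follows that $\sum_n\sigma_n^3Eg_n<\infty$, so $\liminf_nEg_n=0$ by A1.

Fix $\epsilon\in(0,1)$. By A4 there is a $c_\epsilon>0$ such that $g_n\ge c_\epsilon$ whenever $\epsilon\le|t_n|\le1/\epsilon$. Therefore

$$
|t_n|\le\epsilon+\epsilon t_n^2+\frac{g_n}{\epsilon c_\epsilon}. \tag{13}
$$

Indeed, the first term suffices when $|t_n|<\epsilon$, the second when $|t_n|>1/\epsilon$, and the third otherwise. Since $d_n=E\{t_n\mid\mathcal F_n,\mathbf{x}_n\}$, (7) and (13) give

$$
\kappa E\|\mathbf{e}_n\|\le E|d_n|\le E|t_n|\le\epsilon(1+B)+\frac{Eg_n}{\epsilon c_\epsilon}.
$$

As $\epsilon$ is arbitrary,

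$$
\liminf_nE\|\mathbf{e}_n\|=0. \tag{14}
$$

*Second summation.* Fix $\delta\in(0,1]$ and $m\ge1$. Let $\tau$ be the first $n\ge m$ with $\|\mathbf{e}_n\|>\delta$, or $\infty$ if there is none. For every $N>m$,

$$
\delta^2\,\mathbf 1_{\{\tau\le N\}}\le\delta\|\mathbf{e}_m\|+\sum_{n=m}^{N-1}\mathbf 1_{\{\tau>n\}}\big(\|\mathbf{e}_{n+1}\|^2-\|\mathbf{e}_n\|^2\big). \tag{15}
$$

Indeed, if $\tau=m$, the sum vanishes and $\delta\|\mathbf{e}_m\|>\delta^2$. If $\tau>m$, then $\delta\|\mathbf{e}_m\|\ge\|\mathbf{e}_m\|^2$ and the sum telescopes. The right side is then at least $\|\mathbf{e}_{\min(\tau,N)}\|^2$, which exceeds $\delta^2$ when $\tau\le N$.

For $n\ge m$, the event $\{\tau>n\}$ belongs to $\mathcal F_n$, and on it $\|\mathbf{e}_n\|\le1$. By Lemma 1, the $n$th summand in (15) has expectation at most $2K\sigma_n^4$. Taking expectations and letting $N\to\infty$, we obtain

$$
\delta^2\Pr\Big\{\limsup_n\|\mathbf{e}_n\|>\delta\Big\}\le\delta^2\Pr\{\tau<\infty\}\le\delta E\|\mathbf{e}_m\|+2K\sum_{n\ge m}\sigma_n^4.
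$$

The left side does not depend on $m$. By (14) and A1, the right side has lower limit $0$ as $m\to\infty$. Hence the left side is $0$. Taking $\delta=1,\tfrac12,\tfrac13,\dots$ shows that $\boldsymbol\theta_n\to\boldsymbol\theta^*$ with probability 1. □
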